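\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{example}{Example}
\newcommand{\D}{\mathcal{D}}
\newcommand{\X}{\boldsymbol{X}}
\newcommand{\Z}{\boldsymbol{Z}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bb}{\boldsymbol{b}}
\newcommand{\bd}{\boldsymbol{d}}
\newcommand{\CUF}{\operatorname{CUF}}
\newcommand{\Reg}{\operatorname{Reg}}
\newcommand{\sgn}{\operatorname{sign}}
\newcommand{\tO}{\widetilde{O}}

\begin{document}

\title{\bf\Large Minimax Limits of Conditional Demographic Parity\\ for Individualized Decision Rules with Many Strata}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Conditional demographic parity requires an individualized decision rule to treat two sensitive groups at the same rate within each of $K$ strata. Calibrating the strata separately from $n$ observations leaves unfairness of order $\sqrt{K/n}$, which is large when the strata are small. We determine, up to logarithmic factors, how far any method with small value loss can reduce this error by pooling. The strata overlap, share $\beta$-smooth outcome regressions on $p$ covariates, and have treatment-effect distributions within distance $\tau\ge n^{-1/2}$ of the pooled one. With $\alpha=\beta/p$, the minimax conditional unfairness is
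\[
\min\Big\{\sqrt{K/n},\ \ \tau+n^{-1/4-\alpha/2}+n^{-\alpha}\min(K/n,1)^{\min(\alpha,1/4)}\Big\}.
\]
This rate has up to four phases in $K$. For similar strata and $\beta\ge p/2$, it is $n^{-1/2}$ however many strata there are. It is attained by a vote among undersmoothed regressions, followed by a spectral correction. For $\beta\le p/2$ and very many strata, we also show that a value loss of $\zeta$ permits unfairness of order $(n\zeta)^{-\beta/p}$ and no less, again up to logarithms.
\end{abstract}

\noindent{\it Keywords:} Conditional demographic parity; Individualized decision rules; Information percolation; Minimax lower bound; Undersmoothing.

\section{Introduction}
Individualized decision rules (IDRs) assign treatments according to personal characteristics. They are commonly learned by estimating the conditional average treatment effect (CATE) and thresholding it \citep{qian}, or by maximizing an estimate of the policy value \citep{zhao}. Either approach can treat sensitive groups at very different rates.

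Conditional demographic parity (CDP) prohibits such differences among people who share a legitimate feature \citep{corbett}. \citet{cui} showed that the optimal IDR under CDP thresholds a perturbed CATE, with one Lagrange multiplier for each stratum of that feature. Their procedure estimates each multiplier within its own stratum. Accordingly, the fairness bound in their Theorem 3 has a term driven by $N_1^{-1/2}$, where $N_1$ is the size of the smallest stratum, and a term driven by the regression error.

The first term is a serious obstacle when the strata are clinics, schools or narrow eligibility brackets. Pooling similar strata is the natural remedy. However, it leaves a second source of unfairness. Two strata can have the same distribution of treatment effects and different distributions of covariates, so that they are exposed differently to the errors of the fitted CATE. This happens even when every multiplier is known. We ask how small the unfairness can be made when both sources are present.

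Existing theory does not answer this question. \citet{zeng} and \citet{hou} derived minimax rates for fair classification with a fixed number of groups. In that setting, calibration on held-out data controls the disparity at the parametric rate, whatever the quality of the regression \citep{hou}. \citet{paes} allowed many groups, but studied the testing of a given model. To our knowledge, the optimal unfairness of a learned rule has not been determined when many strata can share information.

Our arguments use several known ideas. Undersmoothing is a standard way to remove bias \citep{newey}, and \citet{derumigny} proved lower bounds on its cost in variance. Converting unbiased estimates into coins is the device behind Bernoulli factories \citep{keane}. Spectral pooling of small samples appears in \citet{kong}. Our priors use correlated bumps, as in \citet{robins}. One of them embeds a bipartite block model below its detection threshold \citep{florescu}, and we analyze it by the information-percolation method of \citet{polyanskiy} and \citet{abbe}.

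This paper makes three contributions:
\begin{itemize}
\item[(i)] {\it A Lower Bound for Every Number of Strata:} We bound the unfairness of all methods with small value loss. The bound shows when the order $N_1^{-1/2}$ can be improved, and by how much.
\item[(ii)] {\it A Matching Estimator:} We attain the bound up to logarithmic factors. The rule keeps the perturbation form of \citet{cui}, and it needs no smoothness of the propensity score or of the covariate densities.
\item[(iii)] {\it An Unavoidable Trade-off:} With very many strata and $\beta\le p/2$, no method has the optimal rates for value and for fairness at once. We determine the frontier between the two. The conflict occurs even in populations whose unconstrained optimal rule is exactly fair.
\end{itemize}

Section 2 sets up the problem, and Section 3 explains the two ideas behind the method. Section 4 gives the estimator, Section 5 states the main results, and Section 6 discusses their limits. All proofs are in Supplementary A and B.

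\section{Preliminaries}

\subsection{Individualized Decision Rules}
We observe $n$ independent copies of $(\X,S,L,A,R)$. Here $\X\in[0,1]^p$ is a covariate vector, $S\in\{0,1\}$ is sensitive, $L\in\{1,\ldots,K\}$ is the stratum, $A\in\{-1,1\}$ is the treatment, and $R$ is the outcome. Write $\Z=(\X,S,L)$. We assume consistency and no unmeasured confounding, so that the CATE is
\[
\delta(\Z)=E(R\mid\Z,A=1)-E(R\mid\Z,A=-1).
\]
We allow randomization and identify an IDR with its treatment probability $\D(\Z)\in[0,1]$. Its value is $\mathcal V(\D)=E\{E(R\mid \Z,A=-1)\}+E\{\delta(\Z)\D(\Z)\}$.

Let $q_{sl}=P(S=s,L=l)$. Let $\mu_{sl}$ be the density of $\X$ given $(S,L)=(s,l)$, and let $\mu_s$ be its density given $S=s$. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. The symbol $\tO$ hides constants and powers of $\log n$, uniformly in $K$.

\subsection{Fairness in Individualized Decision Rules}
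\begin{definition}
(Conditional unfairness). The disparity of $\D$ in stratum $l$ is
\[
\Delta_l(\D)=E\{\D(\Z)\mid S=1,L=l\}-E\{\D(\Z)\mid S=0,L=l\},
\]
and its conditional unfairness is $\CUF(\D)=K^{-1}\sum_l|\Delta_l(\D)|$.
\end{definition}
This is the population version of the criterion that \citet{cui} use to evaluate their method. A rule satisfies CDP when $\CUF(\D)=0$. The best such rule, $\D^*_{cdp}$, treats when $\delta(\Z)>\omega_L^*\psi_L(S)$, where $\omega_l^*$ is a multiplier and $\psi_l(s)=(2s-1)/P(S=s\mid L=l)$. We write
\[
\Reg(\D)=\mathcal V(\D^*_{cdp})-\mathcal V(\D).
\]
Treating nobody satisfies CDP, so a lower bound on unfairness must also restrict $\Reg$.

The next example shows why knowing the multipliers is not enough.
\begin{example}
Let $\delta=U+\eta W$, where $0<\eta<1/2$ and $W\in\{-1,1\}$ is a fine-scale feature that the fitted model misses. Given $(S,L,W)$, let $\delta$ be uniform on $[-1/2,1/2]$. Then $I(\delta>0)$ satisfies CDP, and every multiplier is zero. Suppose that $W$ is a fair coin when $S=0$, and equals a stratum-specific sign $\sigma_l$ when $S=1$. The fitted rule $I(U>0)$ loses only $\eta^2/2$ in value, but $\Delta_l=-\eta\sigma_l$. If the signs balance, pooled treatment rates show no disparity at all.
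\end{example}

\section{Methodology}

\subsection{Voting among Undersmoothed Regressions}
The unfairness in Example 1 comes from bias. Errors that are independent across small regions would average out within each stratum. This suggests undersmoothing. However, thresholding a noisy estimate creates a new bias, because the noise distribution varies with the covariates. Voting removes this dependence.

Fix $B_1>0$. Given $y_1,\ldots,y_N\in[-B_1,B_1]$, draw independent votes in $\{-B_1,B_1\}$ with these means. Let $H_t(y_1,\ldots,y_N)$ be the probability that their average exceeds $t$. This function is nondecreasing and affine in each argument. Hence, if $\widehat\delta_1,\ldots,\widehat\delta_N$ are independent and unbiased for $\delta$,
\[
E\,H_t(\widehat\delta_1,\ldots,\widehat\delta_N)=\phi_t(\delta),\qquad \phi_t(y):=H_t(y,\ldots,y).
\]
People with the same CATE then have the same expected treatment probability. A larger $N$ makes $\phi_t$ closer to a threshold, but leaves fewer observations for each regression.

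\subsection{Spectral Calibration across Strata}
Some bias $g$ remains at scales finer than the spacing of the sample. It shifts the treatment rates of group $s$ by the vector
\[
\bd_g=K^{-1/2}\Big(\int g\,\mu_{sl}\Big)_{l\le K}.
\]
Although $g$ cannot be learned, $\bd_g$ lies near a low-dimensional subspace that can be learned from the covariates.

Let $\beta$ be the smoothness of the outcome regressions, and put $\alpha=\beta/p$. Partition $[0,1]^p$ into $k_j=2^{jp}$ dyadic cubes. Let $\Pi_j$ be the Lebesgue $L_2$ projection onto piecewise polynomials of degree less than $\beta$ on this partition, with kernel $\Pi_j(x,x')$. For levels $j_0\le j_1$, define
\[
\bb_j(x)=K^{-1/2}\{\Pi_j\mu_{sl}(x)\}_{l\le K},\qquad
\Gamma_j=\int\bb_j\bb_j^\top,\qquad
\Gamma=\sum_{j=j_0}^{j_1}k_j^{-2\alpha}\Gamma_j .
\]
\begin{lemma}\label{lem:spec}
Let $\widehat P$ project onto the $J\ge1$ leading eigenvectors of a symmetric matrix $\widehat\Gamma$. If $g=\sum_{j=j_0}^{j_1}g_j$ with $\Pi_jg_j=g_j$, then
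\[
\|(I-\widehat P)\bd_g\|^2\le\Big(\sum_jk_j^{2\alpha}\|g_j\|_2^2\Big)\Big(\frac{\operatorname{tr}\Gamma}{J}+2\|\widehat\Gamma-\Gamma\|\Big).
\]
\end{lemma}
Thus only $J$ directions need calibration, in place of $K$ separate strata. The matrix $\Gamma$ can be estimated from pairs of observations that fall in the same small cube.

\section{Estimation Procedure}
Split the sample into four parts $\mathcal I_1,\ldots,\mathcal I_4$ of size $n'=\lfloor n/4\rfloor$. Choose a number of votes $N\le n/\log^2n$ and a rank $0\le J\le K$. Let $j_0$ be the largest level with $k_\circ:=k_{j_0}\le n/(N\log^2n)$. Steps 1--3 are carried out for each $s$.

\begin{itemize}
\item Step 1: Divide $\mathcal I_1$ into $N$ blocks of size $\lfloor n'/N\rfloor$. For each block, treatment arm and cube of level $j_0$, regress $R$ in group $s$ on polynomials of degree less than $\beta$. Let $\widehat\delta_b$ be the difference between the two arms' fits in block $b$, truncated to $[-B_1,B_1]$. The constant $B_1$ is specified in Supplementary A.2. The score $Y$ of a new individual is the average of $N$ votes with means $\widehat\delta_b(\X)$. Put
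\[
\widehat H_t(x)=H_t\{\widehat\delta_1(x),\ldots,\widehat\delta_N(x)\},\qquad F_{sl}(t)=\int\widehat H_t\,\mu_{sl},
\]
where $t$ ranges over the $N+1$ possible scores.

\item Step 2: Let $\widehat F_s(t)$ be the average of $\widehat H_t(\X_i)$ over $i\in\mathcal I_2$ with $S_i=s$. With $\boldsymbol e_l$ the $l$th coordinate vector, define
\[
\bv_i=\frac{I(S_i=s)}{\sqrt K\,q_{sL_i}}\,\boldsymbol e_{L_i},\qquad
\widetilde\bd(t)=\frac1{n'}\sum_{i\in\mathcal I_4}\{\widehat H_t(\X_i)-\widehat F_s(t)\}\bv_i .
\]

\item Step 3: Set $\widehat P=0$ if $J=0$, and $\widehat P=I$ if $J=K$. Intermediate ranks are used only when $K\le n$. In that case, let $j_1$ be the largest level with $k_{j_1}\le n^2/K$, and compute
\[
\widehat\Gamma_j=\frac1{n'^2}\sum_{i\in\mathcal I_2}\sum_{i'\in\mathcal I_3}\Pi_j(\X_i,\X_{i'})\bv_i\bv_{i'}^\top,\qquad
\widehat\Gamma=\sum_{j=j_0}^{j_1}k_j^{-2\alpha}\,\frac{\widehat\Gamma_j+\widehat\Gamma_j^\top}2 .
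\]
Let $\widehat P$ project onto the $J$ leading eigenvectors of $\widehat\Gamma$. In all cases, let $\widehat F_{sl}$ be a survival function on the possible scores that is closest in supremum norm to $t\mapsto\widehat F_s(t)+\sqrt K\{\widehat P\widetilde\bd(t)\}_l$.

\item Step 4: The rule $\widehat\D$ treats when $Y>\widehat\omega_L\psi_L(S)$ and randomizes ties. Choose $\widehat\omega_l$ and the tie probability so that the treatment rates computed from $\widehat F_{1l}$ and $\widehat F_{0l}$ are equal.
\end{itemize}
As $\omega$ increases, the estimated disparity falls from $1$ to $-1$, and randomized ties fill its jumps. Step 4 therefore has a solution with $|\widehat\omega_l|\le B_1$.

\section{Theoretical Results}
Fix $p\ge2$, $\beta\ge1$ and $B\ge4$. For $K\ge1$ and $n^{-1/2}\le\tau\le1$, let $\mathcal P(K,\tau)$ contain the distributions satisfying the following conditions for all $s$, $l$ and $a$.
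\begin{itemize}
\item[(C1)] The probabilities $q_{sl}$ are available to the estimator, and $B^{-1}\le Kq_{sl}\le B$.
\item[(C2)] $P(A=a\mid\Z)\ge B^{-1}$.
\item[(C3)] $|R|\le B$.
\item[(C4)] $E(R\mid\Z,A=a)=f_a(\X,S)$, where $f_a(\cdot,s)$ has $\beta$-H\"older norm at most $B$.
\item[(C5)] $B^{-1}\le\mu_{sl}\le B$, and $\delta(\Z)$ has a density bounded by $B$ given $(S,L)=(s,l)$.
\item[(C6)] $\sup_t|P(\delta\le t\mid S=s,L=l)-P(\delta\le t\mid S=s)|\le\tau$.
\end{itemize}
In (C4), derivatives of order less than $\beta$ are bounded by $B$. Those of order $\lceil\beta\rceil-1$ are H\"older continuous with exponent $\beta-\lceil\beta\rceil+1$ and constant $B$.

Condition (C1) describes strata of comparable and known population size. Conditions (C4) and (C5) let the strata share one regression, while their covariate densities may differ and be arbitrarily rough. Condition (C6) measures how similar the effect distributions are, and is vacuous when $\tau=1$. These conditions favor pooling, and a lower bound under them also holds in every larger model. Define
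\begin{equation}\label{eq:rate}
r_n(K,\tau)=\min\Big\{\sqrt{K/n},\ \ \tau+n^{-1/4-\alpha/2}+n^{-\alpha}\min(K/n,1)^{\min(\alpha,1/4)}\Big\}.
\end{equation}
All constants below, including the meaning of ``sufficiently large $n$'', depend only on $(p,\beta,B)$.

\begin{theorem}\label{thm:lower}
There are $c,\zeta_0>0$ such that the following holds for sufficiently large $n$ and all $K$ and $\tau$. Every estimator $\widetilde\D$, possibly randomized, with $\sup_{\mathcal P(K,\tau)}E\Reg(\widetilde\D)\le\zeta_0$ satisfies
\[
\sup_{\mathcal P(K,\tau)}E\CUF(\widetilde\D)\ge c\,r_n(K,\tau).
\]
\end{theorem}

\begin{theorem}\label{thm:upper}
Take $N=\lceil\log^2n\rceil$. Take $J=K$ if the first term attains the minimum in \eqref{eq:rate}. Otherwise, take $J=\min(K,\lceil n^{1/2-\alpha}\rceil)$ when $K\le n$, and $J=0$ when $K>n$. Uniformly over $\mathcal P(K,\tau)$,
\[
E\CUF(\widehat\D)=\tO\{r_n(K,\tau)\},\qquad
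E\Reg(\widehat\D)\le\frac C{\log n}+\tO\{r_n(K,\tau)\}.
\]
\end{theorem}

Theorems 1 and 2 identify the optimal unfairness up to logarithms. If $\tau\ge\sqrt{K/n}$, separate calibration is already optimal. Now let $\tau=n^{-1/2}$. For $\beta\ge p/2$, the rate is $n^{-1/2}$ for every $K$, even when most strata contain no observation. For $p/4\le\beta<p/2$, there are four phases:
\begin{center}
\begin{tabular}{lll}
\toprule
Number of strata & Optimal unfairness & Attained by\\
\midrule
$K\le n^{1/2-\alpha}$ & $\sqrt{K/n}$ & separate calibration\\
$n^{1/2-\alpha}\le K\le n^{2\alpha}$ & $n^{-1/4-\alpha/2}$ & spectral calibration\\
$n^{2\alpha}\le K\le n$ & $n^{-\alpha}(K/n)^{1/4}$ & spectral calibration\\
$K\ge n$ & $n^{-\alpha}$ & voting alone\\
\bottomrule
\end{tabular}
\end{center}
For example, take $p=3$, $\beta=1$ and $K=n^{2/3}$. Separate calibration gives $n^{-1/6}$, and the usual regression error is $n^{-1/5}$. The optimal unfairness is $n^{-5/12}$.

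Theorem 2 lets the value loss decrease slowly. The next result shows that a faster decrease must be paid for in fairness. Let $\mathcal P_0(K)$ consist of the members of $\mathcal P(K,n^{-1/2})$ with $S$ independent of $L$.

\begin{theorem}\label{thm:trade}
Suppose that $\beta\le p/2$, $n^{-2\beta/(2\beta+p)}\log^3n\le\zeta\le\zeta_0$ and $K\ge n/\zeta$. Let $U_n(\zeta)$ be the infimum of $\sup_{\mathcal P_0(K)}E\CUF$ over estimators with $\sup_{\mathcal P_0(K)}E\Reg\le\zeta$. For sufficiently large $n$,
\[
c\,\{n\zeta\log(1/\zeta)\}^{-\beta/p}\le U_n(\zeta)\le\tO\{(n\zeta)^{-\beta/p}\}.
\]
The upper bound is attained with $J=0$ and $N\asymp\zeta^{-1}\log n$. The lower bound holds even if the effect distributions are known and identical across strata, and all multipliers are zero.
\end{theorem}

Up to logarithms, the smallest $\zeta$ here is the usual fast rate for plug-in rules under a bounded effect density \citep{audibert}. At this value loss, the optimal unfairness is the regression rate $n^{-\beta/(2\beta+p)}$. A regression term in the fairness bound can therefore be removed when $K$ is fixed, but is necessary when the strata are numerous.

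\section{Discussion}
Separate calibration is optimal when strata are few or dissimilar. For many similar strata, its unfairness can be reduced by a power of $n$, and \eqref{eq:rate} gives the exact power. The improvement uses regressions that are much noisier than those one would choose for prediction.

Three questions remain. First, our bounds match only up to logarithms, and the frontier in Theorem 3 is determined only for $K\ge n/\zeta$. Second, the upper bounds use overlapping strata of comparable size and a shared regression. Other rates may arise without these assumptions. Finally, we have measured the average departure from exact CDP. Controlling the worst stratum, or respecting a positive tolerance, needs a separate analysis.

\appendix
\section*{Supplementary Material}
The constants $c$ and $C$ may change from line to line. Integrals without a displayed measure are Lebesgue integrals.

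\section{Proofs of the Upper Bounds}
We use standard properties of $\Pi_j$. Its kernel vanishes unless both arguments are in the same cube, and it is bounded by $Ck_j$. Thus $\Pi_j$ is bounded in supremum norm. If $f$ has $\beta$-H\"older norm at most $M$ on every cube of level $j$, then $\|f-\Pi_jf\|_\infty\le CMk_j^{-\alpha}$. In particular, $\|\bb_j(x)\|\le C$ and $\operatorname{tr}\Gamma\le Ck_\circ^{-2\alpha}$. All losses are bounded, so events of probability $O(1/n)$ can be discarded.

\subsection{Proof of Lemma \ref{lem:spec}}
The case $J=K$ is trivial. Otherwise, let $z$ be a unit vector with $\widehat Pz=0$. By Weyl's inequality,
\[
z^\top\Gamma z\le\lambda_{J+1}(\widehat\Gamma)+\|\widehat\Gamma-\Gamma\|\le\operatorname{tr}\Gamma/J+2\|\widehat\Gamma-\Gamma\|.
\]
Also, $z^\top\bd_g=\sum_j\int g_j\,z^\top\bb_j$. By Cauchy--Schwarz, its square is at most $(\sum_jk_j^{2\alpha}\|g_j\|_2^2)\,z^\top\Gamma z$. Maximize over $z$. \qed

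\subsection{Distribution of the Score}
Consider one regression in Step 1, with the monomials rescaled to the cube. By (C1), (C2) and (C5), its expected Gram matrix has all eigenvalues of order $n/(Nk_\circ)\ge\log^2n$. Apply Bernstein's inequality to each entry and take a union bound. With probability $1-O(1/n)$, all the empirical Gram matrices have eigenvalues of the same order. We condition on values of $(\Z_i,A_i)_{i\in\mathcal I_1}$ in this event.

Each fit is then a weighted sum of outcomes. Its weights reproduce polynomials and have absolute sum at most $C$. We choose $B_1\ge2B$ large enough that no truncation occurs. Taylor's theorem shows that $\bar\delta_b=E\widehat\delta_b$ satisfies
\begin{equation}\label{eq:bias}
\|\bar\delta_b-\delta\|_\infty\le Ck_\circ^{-\alpha}.
\end{equation}
The blocks are independent, so $E\widehat H_t=H_t(\bar\delta_1,\ldots,\bar\delta_N)$. Put $g_t=E\widehat H_t-\phi_t(\delta)$ and $\bar g_t=g_t-\int g_t\mu_s$. We claim that
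\begin{equation}\label{eq:decomp}
F_{sl}(t)-\widehat F_s(t)=\int\bar g_t\,\mu_{sl}+e_l(t),\qquad
E\max_te_l(t)^2\le C\Big(\tau^2+\frac{\log n}{k_\circ}\Big).
\end{equation}
Indeed,
\[
e_l(t)=\int\phi_t(\delta)(\mu_{sl}-\mu_s)+\int(\widehat H_t-E\widehat H_t)(\mu_{sl}-\mu_s)+\Big\{\int\widehat H_t\mu_s-\widehat F_s(t)\Big\}.
\]
The first term has absolute value at most $\tau$ by (C6), because $\phi_t$ is monotone with values in $[0,1]$. The second is a sum over $k_\circ$ cubes of independent centered variables bounded by $C/k_\circ$. The third is the error of an average of order $n$ bounded observations. Hoeffding's inequality and a union bound over $t$ prove \eqref{eq:decomp}.

We need two bounds on $g_t$. Extend $\phi_t$ by constants outside $[-B_1,B_1]$. By monotonicity and \eqref{eq:bias},
\[
|g_t|\le\phi_t(\delta+Ck_\circ^{-\alpha})-\phi_t(\delta-Ck_\circ^{-\alpha}).
\]
The density of $\delta$ is bounded, so integration gives
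\begin{equation}\label{eq:g1}
\Big|\int\bar g_t\,\mu_{sl}\Big|\le Ck_\circ^{-\alpha}.
\end{equation}

Next, on each cube, $\bar\delta_b$ is a polynomial within $Ck_\circ^{-\alpha}$ of a Taylor polynomial of $\delta$. By equivalence of norms on rescaled polynomials, all its derivatives are bounded there. Partial derivatives of $H_t$ of any fixed order are also bounded. Hence $\|\bar g_t\|_\infty\le CNk_\circ^{-\alpha}$, and the chain rule bounds the H\"older norm of $\bar g_t$ on each cube by $CN^{C}$. When $N=\lceil\log^2n\rceil$, it follows that
\begin{equation}\label{eq:g2}
\|\Pi_{j_0}\bar g_t\|_\infty=\tO(k_\circ^{-\alpha}),\qquad
\|\bar g_t-\Pi_j\bar g_t\|_\infty=\tO(k_j^{-\alpha})\quad(j\ge j_0).
\end{equation}

\subsection{Estimation of the Gram Matrices}
\begin{lemma}\label{lem:gram}
Let $K\le n$ and $N=\lceil\log^2n\rceil$. With probability $1-O(1/n)$, we have $\|\widehat\Gamma_j-\Gamma_j\|=\tO(\sqrt{Kk_j}/n)$ for all $j_0\le j\le j_1$.
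\end{lemma}
\begin{proof}
We use the matrix Bernstein inequality \citep[Theorem 1.6]{tropp}. Let $M_i$ be independent centered $K\times K$ matrices of norm at most $b$, with $\|\sum EM_iM_i^\top\|\le v$ and $\|\sum EM_i^\top M_i\|\le v$. Then
\[
P\Big(\Big\|\sum M_i\Big\|\ge x\Big)\le2K\exp\{-x^2/(2v+2bx/3)\}.
\]
By (C1) and (C5), $\|\bv_i\|\le B\sqrt K$, and $E\{f(\X_i)\bv_i\bv_i^\top\}\preceq C(\int f)I$ for $f\ge0$. Let $\boldsymbol f$ be a fixed function with values in $\mathbb R^K$. Since $\int\|\boldsymbol f\|^2\le K\|\int\boldsymbol f\boldsymbol f^\top\|$, the average of $\bv_i\boldsymbol f(\X_i)^\top$ over one part of the sample is within
\begin{equation}\label{eq:bern}
\tO\bigg(\frac{\sqrt K\sup_x\|\boldsymbol f(x)\|}n+\Big\{\frac Kn\Big\|\int\boldsymbol f\boldsymbol f^\top\Big\|\Big\}^{1/2}\bigg)
\end{equation}
of its mean, with probability $1-O(n^{-2})$.

Put $\widehat\bb_j(x)=n'^{-1}\sum_{i\in\mathcal I_3}\Pi_j(x,\X_i)\bv_i$. With probability $1-O(n^{-2})$, every cube contains $\tO(1)$ points of $\mathcal I_3$, and every stratum contains $\tO(n/K)$ of them. On this event, $\sup\|\widehat\bb_j\|=\tO(\sqrt Kk_j/n)$. For a unit vector $z$,
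\[
\int(z^\top\widehat\bb_j)^2\le\tO(k_j/n^2)\sum_{i\in\mathcal I_3}(z^\top\bv_i)^2=\tO(k_j/n).
\]
Apply \eqref{eq:bern} on $\mathcal I_2$ with $\boldsymbol f=\widehat\bb_j$. Since $Kk_j\le n^2$, this gives $\|\widehat\Gamma_j-E(\widehat\Gamma_j\mid\mathcal I_3)\|=\tO(\sqrt{Kk_j}/n)$.

Finally, $E(\widehat\Gamma_j\mid\mathcal I_3)=n'^{-1}\sum_{i\in\mathcal I_3}\bb_j(\X_i)\bv_i^\top$ has mean $\Gamma_j$. Applying \eqref{eq:bern} with $\boldsymbol f=\bb_j$ bounds its error by $\tO(\sqrt{K/n})$. This is $\tO(\sqrt{Kk_j}/n)$ because $n=\tO(k_j)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:upper}}
\emph{Unfairness.} The estimated disparities in Step 4 are zero. Each treatment rate is a convex combination of values of a survival function, so
\[
\CUF(\widehat\D)\le\sum_sK^{-1}\sum_l\max_t|\widehat F_{sl}(t)-F_{sl}(t)|.
\]
Passing to the closest survival function in Step 3 at most doubles these errors. For $J=0$, equations \eqref{eq:decomp} and \eqref{eq:g1} give, for every allowed $N$,
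\begin{equation}\label{eq:J0}
E\CUF(\widehat\D)\le C\big\{\tau+k_\circ^{-\alpha}+\sqrt{\log n/k_\circ}\big\}.
\end{equation}
With $N=\lceil\log^2n\rceil$, this is $\tO(\tau+n^{-\alpha})$, as required when $K>n$.

Now let $J\ge1$. Given the first three parts of the sample, $\widetilde\bd(t)$ has mean
\[
\bd(t)=K^{-1/2}\{F_{sl}(t)-\widehat F_s(t)\}_{l\le K}
\]
and covariance at most $(C/n)I$. Its projection therefore has conditional mean squared error at most $CJ/n+\|(I-\widehat P)\bd(t)\|^2$. There are only $\tO(1)$ values of $t$. Thus $J=K$ gives $E\CUF(\widehat\D)=\tO(\sqrt{K/n})$.

For $J=\lceil n^{1/2-\alpha}\rceil<K$, write
\[
\Pi_{j_1}\bar g_t=\Pi_{j_0}\bar g_t+\sum_{j=j_0+1}^{j_1}(\Pi_j-\Pi_{j-1})\bar g_t.
\]
By Lemmas \ref{lem:spec} and \ref{lem:gram}, together with \eqref{eq:decomp} and \eqref{eq:g2}, the mean squared error is
\[
\tO\bigg(\frac Jn+\frac{n^{-2\alpha}}J+\frac{\sqrt K}n\max_{j_0\le j\le j_1}k_j^{1/2-2\alpha}+k_{j_1}^{-2\alpha}+\tau^2\bigg).
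\]
The first two terms are $O(n^{-1/2-\alpha}+n^{-1})$. The maximum is attained at $j_0$ if $\alpha\ge1/4$, and at $j_1$ otherwise. Hence the third and fourth terms are $\tO\{n^{-2\alpha}(K/n)^{2\min(\alpha,1/4)}\}$. Taking square roots gives the second expression in \eqref{eq:rate}. If $J=K\le\lceil n^{1/2-\alpha}\rceil$, only the term $J/n$ is present, and the same bound holds.

\emph{Value.} Put $G=\delta(\Z)-\widehat\omega_L\psi_L(S)$ for a new individual. Since $E\{\psi_L(S)\D\mid L=l\}=\Delta_l(\D)$ and $\D^*_{cdp}$ has no disparity,
\[
\Reg(\widehat\D)\le E_{\Z}[G\{I(G>0)-\widehat\D\}]-\sum_lP(L=l)\,\widehat\omega_l\Delta_l(\widehat\D).
\]
The decision can differ from $I(G>0)$ only if $|G|\le|Y-\delta|$. Given $\Z$ and the training design, the votes are independent with means $\bar\delta_b$. By \eqref{eq:bias} and Hoeffding's inequality, with probability $1-O(1/n)$,
\[
|Y-\delta|\le x:=C\big(k_\circ^{-\alpha}+\sqrt{\log n/N}\big).
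\]
Condition (C5) gives $P(|G|\le x)\le2Bx$. Consequently,
\begin{equation}\label{eq:reg}
E\Reg(\widehat\D)\le C\Big(\frac{\log n}N+k_\circ^{-2\alpha}\Big)+E\Big|\sum_lP(L=l)\,\widehat\omega_l\Delta_l(\widehat\D)\Big|.
\end{equation}
The last term is at most $CE\CUF(\widehat\D)$, which completes the proof. \qed

\subsection{Upper Bound in Theorem \ref{thm:trade}}
When $J=0$ and $S$ is independent of $L$, Step 4 is the same problem in every stratum, and we use the same solution. The last sum in \eqref{eq:reg} is then $\widehat\omega$ times the pooled disparity. Its expected absolute value is $O(\sqrt{\log n/n})$, by Hoeffding's inequality for $\widehat F_s$.

Take $N=\lceil C_1\zeta^{-1}\log n\rceil$, so that $k_\circ\asymp n\zeta/\log^3n$. The lower limit on $\zeta$ and $\alpha\le1/2$ imply $k_\circ^{-2\alpha}+\sqrt{\log n/n}=o(\zeta)$. Thus \eqref{eq:reg} is at most $\zeta$ for a sufficiently large $C_1$. Equation \eqref{eq:J0} gives unfairness $\tO\{(n\zeta)^{-\alpha}\}$. \qed

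\section{Proofs of the Lower Bounds}
We use three priors, one for each summand in \eqref{eq:rate}. An estimator's internal randomness is treated as part of the data.

\subsection{A Common Construction}
Let $q_{sl}=1/(2K)$, and let $A$ be an independent fair coin. Let $R\in\{-1,1\}$, with $f_{-1}=0$ and $f_1=\delta$. Put $u(x)=x_1-1/2$. In group $0$, the covariates are uniform and $\delta=u$. Only group $1$ will vary.

Let $h^{-1}\ge8$ be an even integer, and put $k=h^{-p}$. Tile $\{x_2<1/2\}$ by cubes of side $h$. Tile $\{x_2>1/2\}$ in the same way, but shift the grid by $h/2$ in the $x_1$ direction and discard the incomplete cubes. There are at most $k$ cubes $Q$.

Use local coordinates $z\in[-1/2,1/2]^p$ on each cube. Let $E^+$ be the box where $1/8\le z_2\le3/8$ and $|z_i|\le1/4$ for $i\ne2$. Let $E^-$ be its reflection in $z_2$. Choose a smooth function $\varphi$ supported inside the cube, with $|\varphi|\le1$, that is even in $z_1$, odd in $z_2$, and equal to $1$ on $E^+$. With $m(y)=(1-4|y|)_+$, define on $Q$
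\[
\varphi_Q(x)=\varphi(z),\qquad \chi_Q(x)=m\{u(x)\}\{I(z\in E^+)-I(z\in E^-)\}.
\]
For signs $\xi_Q$ and an amplitude $0\le\eta\le c_0k^{-\alpha}$, put
\[
\delta=u+\eta\sum_Q\xi_Q\varphi_Q,\qquad T=\sum_Q\xi_Q\chi_Q .
\]
For small $c_0$, Condition (C4) holds. Since $\beta\ge1$, we also have $\partial\delta/\partial x_1\in[1/2,3/2]$.

Changing $\xi_Q$ amounts to reflecting $Q$ in $z_2$. Hence the density $\lambda$ of $\delta$ under uniform covariates does not depend on $\xi$. It lies between $2/3$ and $2$ on its support $[-1/2,1/2]$. Reflection in $x_1$ shows that it is symmetric.

Because the two grids are staggered, almost every section $\{x_1=\text{constant}\}$ with $|u|\le1/4$ meets the boxes $E^+$ in measure $c_*=2^{-p-1}$. The same holds for $E^-$. Moreover, $\delta=u+\eta$ where $T>0$, and $\delta=u-\eta$ where $T<0$. Therefore, for every bounded $f$,
\begin{equation}\label{eq:orth}
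\int f(\delta)\{T-\kappa(\delta)\}=0,\qquad \kappa(y):=\frac{c_*\{m(y-\eta)-m(y+\eta)\}}{\lambda(y)}.
\end{equation}
We have $|\kappa|\le C\eta$ and $\int\kappa(\delta)=0$, and $\kappa(\delta)$ vanishes outside the cubes. The number $\kappa_0=\int I(u>0)\kappa(\delta)$ does not depend on $\xi$, and
\begin{equation}\label{eq:k0}
\kappa_0=c_*\int_{-\eta}^{\eta}m+O(\eta^2)\ge c_*\eta,\qquad \int I(u>0)\chi_Q=0 .
\end{equation}
All densities $\mu_{1l}$ below lie in $[1/2,3/2]$, so (C1)--(C5) hold.

\emph{Consequence of a small value loss.} Let $w_l(x)=\widetilde\D(x,1,l)-I(u>0)$. Suppose that $E\Reg(\widetilde\D)\le\zeta$, that $\eta\le\sqrt\zeta$, and that all disparities of $I(\delta>0)$ are at most $\sqrt\zeta$ in absolute value. Moving the threshold in group $0$ makes that rule fair at a cost of at most $\zeta$. Hence
\[
E\{|\delta|\,|\widetilde\D-I(\delta>0)|\}\le2\zeta.
\]
Where $|u|\ge2\sqrt\zeta$, the signs of $u$ and $\delta$ agree and $|u|+\sqrt\zeta\le3|\delta|$. The remaining region has volume at most $4\sqrt\zeta$. It follows that
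\begin{equation}\label{eq:w}
\frac1K\sum_lE\int|w_l|\,(|u|+\sqrt\zeta)\le C\zeta,\qquad \frac1K\sum_lE\int|w_l|\le C\sqrt\zeta .
\end{equation}
Write $\Delta_l=\Delta_l(\widetilde\D)$. The disparity under uniform covariates, $\Delta_l^0=\int\{\widetilde\D(x,1,l)-\widetilde\D(x,0,l)\}dx$, is a function of the data alone.

\emph{A two-point inequality.} Suppose that a prior contains a uniform sign. Let $P_\pm$ be the laws of the data given that sign, and let $\bar\Delta_\pm$ be the corresponding posterior means of $\Delta_l$. Jensen's inequality gives
\[
E|\Delta_l|\ge\tfrac12\int|\bar\Delta_+-\bar\Delta_-|\,d(P_+\wedge P_-).
\]
Thus, if $\operatorname{TV}(P_+,P_-)\le1/2$ and $|\bar\Delta_+-\bar\Delta_-|\ge x-W$ for a constant $x\ge0$ and a statistic $W\ge0$, then
\begin{equation}\label{eq:two}
E|\Delta_l|\ge x/4-EW/2 .
\end{equation}

\subsection{First Prior: Different Effect Distributions}
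Take $\eta=0$ and $\mu_{1l}=1+\rho\sigma_l\sgn(u)$, where the $\sigma_l$ are independent uniform signs and $\rho=c\min(\tau,\sqrt{K/n})$. For small $c$, Condition (C6) holds, and \eqref{eq:w} applies with $\zeta=\zeta_0$.

Condition on all signs except $\sigma_l$. The Kullback--Leibler divergence between $P_+$ and $P_-$ is at most $Cn\rho^2/K$, so their total variation distance is at most $1/2$. Also,
\[
\Delta_l=\Delta_l^0+\rho\sigma_l\Big\{\frac12+\int w_l\sgn(u)\Big\}.
\]
Apply \eqref{eq:two} with $x=\rho$ and $W=2\rho\int|w_l|$, and average over $l$. For small $\zeta_0$,
\begin{equation}\label{eq:L1}
\sup E\CUF(\widetilde\D)\ge c\min(\tau,\sqrt{K/n}).
\end{equation}

\subsection{Second Prior: A Majority of Independent Patterns}
Assume $\alpha\le1/2$. Let $J$ be the largest odd integer not exceeding $\min(K,n^{1/2-\alpha})$, and divide the strata into $J$ classes of nearly equal size. Take $n\le k\le Cn$ and $\eta=cJ/\sqrt n$. This amplitude is allowed for small $c$.

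Let $\sigma_j$ and $\theta_{jQ}$ be independent uniform signs. Let
\[
\rho=2^{1-J}\binom{J-1}{(J-1)/2}\asymp J^{-1/2}
\]
be the probability that a given voter is pivotal in a majority vote of size $J$. For $l$ in class $j$, set
\[
\xi_Q=\sgn\Big(\sum_{j'}\sigma_{j'}\theta_{j'Q}\Big),\qquad
\mu_{1l}=1+\frac14\Big\{\sum_Q\theta_{jQ}\chi_Q-\rho\sigma_j\kappa(\delta)\Big\}.
\]
Then $E(\theta_{jQ}\xi_Q\mid\sigma)=\rho\sigma_j$.

\emph{Condition (C6).} By \eqref{eq:orth},
\[
\int I(\delta>t)(\mu_{1l}-1)=\frac14\sum_Q(\theta_{jQ}\xi_Q-\rho\sigma_j)\int I(\delta>t)\,\xi_Q\chi_Q .
\]
The last integral is nonrandom by reflection. It is at most $2\eta h^{p-1}$, and it is nonzero for at most $Ch^{1-p}$ cubes. Given $\sigma$, the summands are independent and centered. The sum is therefore sub-Gaussian with variance proxy $C\eta^2h^{p-1}\le Ch/n$.

The left side is Lipschitz in $t$. Take a union bound over $j$ and a grid of mesh $1/n$. With prior probability at least $1-1/n$, its absolute value is at most $n^{-1/2}/2$ for all $j$ and $t$. On this event, (C6) holds and the disparities of $I(\delta>0)$ are at most $n^{-1/2}$. The complement changes all Bayes risks by $O(1/n)$. Hence \eqref{eq:w} holds under the prior with $\zeta=\zeta_0$.

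\emph{Likelihood calculation.} Draw a Poisson$(2n)$ number of observations and give the estimator the first $n$. The chance of having fewer than $n$ is exponentially small. Given $\sigma$, different cubes are now independent. Let $N_Q$ count the group-$1$ observations in $Q$. Given the parameters, it is Poisson with bounded mean.

Use the model with uniform covariates and $\delta=u$ as reference. Given the parameters, the likelihood ratio on $Q$ is $e^{-z_Q}\Lambda$, where
\[
z_Q=\frac nK\sum_l\int_Q(\mu_{1l}-1),\qquad
\Lambda=\prod_i\mu_{1L_i}(\X_i)\Big\{1+\xi_Q\frac{\eta\varphi_Q(\X_i)R_iI(A_i=1)}{1+R_iu(\X_i)}\Big\}.
\]
The product has $N_Q$ factors, each in $[1/2,2]$. By reflection, $z_Q$ depends only on $\sigma$. It is bounded, and changing $\sigma_j$ changes it by at most $C\rho\eta/J$.

Fix $\sigma_{j'}$ for $j'\ne j$, and let $\Lambda_\pm$ correspond to $\sigma_j=\pm1$, with the same $\theta$. If $j$ is not pivotal on $Q$, each factor changes by at most $C\rho\eta$. If it is pivotal, which has probability $\rho$, each changes by at most $C\eta$. Therefore
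\begin{equation}\label{eq:lam}
E_\theta|\Lambda_+-\Lambda_-|\le C^{N_Q}\rho\eta .
\end{equation}
If $Q$ contains no group-$1$ observation from class $j$, then $E_\theta\Lambda_+=E_\theta\Lambda_-$, as seen by replacing $\theta_{jQ}$ with $-\theta_{jQ}$. Under the reference law and given $N_Q$, such an observation is present with probability at most $2N_Q/J$.

Since $\Lambda_\pm\ge2^{-N_Q}$, the squared Hellinger distance on $Q$ is at most
\[
C\rho^2\eta^2E\{C^{N_Q}(N_Q/J+J^{-2})\}\le C\rho^2\eta^2/J.
\]
Summing over cubes gives $Cn\eta^2/J^2$. Thus $\operatorname{TV}(P_+,P_-)\le1/2$ for small $c$.

\emph{Unfairness.} By \eqref{eq:k0}, for $l$ in class $j$,
\[
\Delta_l=\Delta_l^0+\frac14\sum_Q\theta_{jQ}\int w_l\chi_Q-\frac{\rho\sigma_j}4\Big\{\kappa_0+\int w_l\kappa(\delta)\Big\}.
\]
By \eqref{eq:lam}, the two posterior means of $\theta_{jQ}$ differ by at most $C^{N_Q}\rho\eta$. Hence \eqref{eq:two} applies with
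\[
x=\rho\kappa_0/2,\qquad W=C\rho\eta\sum_QC^{N_Q}\int_Q|w_l|.
\]
By Cauchy--Schwarz and \eqref{eq:w}, the average of $EW$ over $l$ is at most $C\rho\eta\zeta_0^{1/4}$. Since $\rho\eta\asymp\sqrt{J/n}$, for small $\zeta_0$ we obtain
\begin{equation}\label{eq:L2}
\sup E\CUF(\widetilde\D)\ge c\min(n^{-1/4-\alpha/2},\sqrt{K/n}).
\end{equation}
For $\alpha>1/2$, this already follows from \eqref{eq:L1}.

\subsection{Third Prior: One Pattern below the Detection Threshold}
Let $\sigma_l$ and $\xi_Q$ be independent uniform signs, and set
\[
\mu_{1l}=1+\rho\sigma_l\{T-\kappa(\delta)\}.
\]
By \eqref{eq:orth}, the effect in group $1$ has density $\lambda$ in every stratum, whatever the signs. Since $\lambda$ is symmetric, $I(\delta>0)$ satisfies CDP and all multipliers are zero. In particular, this prior is supported on $\mathcal P_0(K)$.

\begin{lemma}\label{lem:spike}
Put $\gamma=1+n/k$. There is $c_1>0$ with the following property. Suppose that $\rho\le c_1$, $\eta\le\min(c_1k^{-\alpha},\sqrt\zeta)$, $\zeta\le1/2$, $\gamma\le2K$, and
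\begin{equation}\label{eq:cond}
n^2\rho^4\le c_1Kk,\qquad \gamma^2n\rho^2\eta^2\le c_1K,\qquad \gamma\zeta\log(1/\zeta)\le c_1 .
\end{equation}
Then, under this prior, $E\Reg(\widetilde\D)\le\zeta$ implies $E\CUF(\widetilde\D)\ge c\rho\eta$.
\end{lemma}
\begin{proof}
A bar denotes a posterior mean. We first show that
\begin{equation}\label{eq:post}
E\bar\xi_Q^2\le C\gamma\eta^2,\qquad
E\bar\sigma_l^2\le\frac{C\gamma n\rho^2\eta^2}K,\qquad
E\big(\overline{\sigma_l\xi_Q}\big)^2\le\frac{Cn\rho^2}{Kk}+C\gamma\eta^2 .
\end{equation}

\emph{Reduction to noisy signs.} Write $\kappa(\delta)=\kappa_e+\xi_Q\kappa_o$ on $Q$, with $\kappa_e$ even and $\kappa_o$ odd in $z_2$. Relative to the reference model, a group-$1$ observation in stratum $l$ and cube $Q$ has density
\[
1+\sigma_l\xi_Qt_1+\xi_Qt_2+\sigma_lt_3,
\]
where
\[
t_2=\frac{\eta\varphi_QR\,I(A=1)}{1+Ru},\qquad
t_1=\rho(\chi_Q-\kappa_o-\kappa_et_2),\qquad
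t_3=\rho\{(\chi_Q-\kappa_o)t_2-\kappa_e\}.
\]
These functions do not depend on the signs and vanish outside the cubes. They satisfy $|t_1|\le C\rho$, $|t_2|\le C\eta$ and $|t_3|\le C\rho\eta$. Under the reference law, $t_1$ and $t_2$ have mean zero on each cube, and $t_3$ has mean zero in each stratum.

We may therefore generate each observation by choosing a type $i\in\{1,2,3\}$ uniformly and using the density $1+3\epsilon_it_i$, where $(\epsilon_1,\epsilon_2,\epsilon_3)=(\sigma_l\xi_Q,\xi_Q,\sigma_l)$. Reveal every observation's group, stratum and type, and also its cube for types $1$ and $2$. These variables are independent of the signs. Let $\vartheta_i=3\sup|t_i|\le1$. The rest of the observation can be generated, with density $1+3\epsilon't_i/\vartheta_i$, from a sign $\epsilon'$ that equals $\epsilon_i$ with probability $(1+\vartheta_i)/2$. It suffices to bound the information in these noisy signs.

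\emph{Comparison with percolation.} We follow \citet{polyanskiy}. Suppose that $\epsilon'$ is obtained from a binary variable $\epsilon$ by an independent flip of probability $(1-\vartheta)/2$. For any joint law of $(U,\epsilon)$, mutual information satisfies $\mathrm{I}(U;\epsilon')\le\vartheta^2\mathrm{I}(U;\epsilon)$ \citep{evans}. Apply this conditionally on all other observations. The information about $U$ does not decrease if $\epsilon'$ is replaced by a message that reveals $\epsilon$ with probability $\vartheta^2$ and is otherwise blank. Make this replacement for one observation at a time.

The revealed signs define a graph on the strata, the cubes and a root $*$. An edge $lQ$ reveals $\sigma_l\xi_Q$, an edge $Q*$ reveals $\xi_Q$, and an edge $l*$ reveals $\sigma_l$. Their expected multiplicities are at most
\[
p_1=\frac{Cn\rho^2}{Kk},\qquad p_2=\frac{Cn\eta^2}k,\qquad p_3=\frac{Cn\rho^2\eta^2}K,
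\]
respectively. Distinct edges come from distinct observations. A given simple path is therefore present with probability at most the product of these quantities. By \eqref{eq:cond}, $Kkp_1^2\le1/2$. Summing over simple paths gives
\begin{gather*}
P(Q\leftrightarrow*)\le2(p_2+Kp_1p_3),\qquad P(l\leftrightarrow*)\le2(p_3+kp_1p_2),\\
P(l\leftrightarrow Q)\le2p_1+P(Q\leftrightarrow*).
\end{gather*}
Each of $\xi_Q$, $\sigma_l$ and $\sigma_l\xi_Q$ remains uniform unless the corresponding connection occurs. Its mutual information with the data is thus at most $\log2$ times the connection probability. For a uniform sign $U$, Pinsker's inequality gives $E\bar U^2\le2\,\mathrm{I}(U;\text{data})$. This proves \eqref{eq:post}.

\emph{Unfairness.} By \eqref{eq:k0},
\[
\Delta_l=\Delta_l^0+\rho\sigma_l\Big\{\int w_lT-\kappa_0-\int w_l\kappa(\delta)\Big\}.
\]
Multiply by $\bar\sigma_l-\sigma_l$ and take expectations. The statistic $\Delta_l^0$ drops out, and we obtain
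\begin{equation}\label{eq:main}
\frac2\rho E|\Delta_l|\ge\kappa_0(1-E\bar\sigma_l^2)-\Big|E\int w_lT\Big|-\Big|E\,\bar\sigma_l\sigma_l\int w_lT\Big|-C\eta E\int|w_l| .
\end{equation}
For small $c_1$, the first term is at least $c_*\eta/2$.

In the second term, we may replace each $\xi_Q$ by $\bar\xi_Q$, because $w_l$ is a function of the data. Cauchy--Schwarz and $w_l^2\le|w_l|$ bound the term by
\[
\Big\{E\int|w_l|(|u|+\sqrt\zeta)\Big\}^{1/2}\Big\{\max_QE\bar\xi_Q^2\int\frac{1}{|u|+\sqrt\zeta}\Big\}^{1/2}.
\]
By \eqref{eq:w} and \eqref{eq:post}, its average over $l$ is at most $C\eta\{\gamma\zeta\log(1/\zeta)\}^{1/2}\le C\eta\sqrt{c_1}$.

In the third term, replace $\sigma_l\xi_Q$ by its posterior mean. The square of this term is at most
\[
E\bar\sigma_l^2\,\max_QE\big(\overline{\sigma_l\xi_Q}\big)^2
\le C\eta^2\Big(\frac\gamma K\cdot\frac{n^2\rho^4}{Kk}+\frac{\gamma^2n\rho^2\eta^2}K\Big)\le Cc_1\eta^2 .
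\]
The last term averages to at most $C\eta\sqrt\zeta\le C\eta\sqrt{c_1}$. Averaging \eqref{eq:main} over $l$ and taking $c_1$ small proves the lemma.
\end{proof}

\subsection{Proofs of Theorem \ref{thm:lower} and the Lower Bound in Theorem \ref{thm:trade}}
Below, $k$ is always rounded up to the next admissible value, which changes it by a bounded factor. For Theorem \ref{thm:lower}, apply Lemma \ref{lem:spike} with $\zeta=\zeta_0$ and the following choices:
\begin{center}
\begin{tabular}{llll}
\toprule
Case & $k$ & $\rho$ & $\eta$\\
\midrule
$K\le n$, $\alpha\ge1/4$ & $n$ & $c(K/n)^{1/4}$ & $c\min\{k^{-\alpha},(K/n)^{1/4}\}$\\
$K\le n$, $\alpha<1/4$ & $n^2/K$ & $c$ & $c\min\{k^{-\alpha},(K/n)^{1/2}\}$\\
$K>n$ & $n$ & $c$ & $ck^{-\alpha}$\\
\bottomrule
\end{tabular}
\end{center}
In each case, $\gamma\le2$, and the hypotheses hold for small $c$ and $\zeta_0$ and large $n$. Hence
\[
\sup E\CUF(\widetilde\D)\ge c\min\big\{n^{-\alpha}\min(K/n,1)^{\min(\alpha,1/4)},\ \sqrt{K/n}\big\}.
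\]
Together with \eqref{eq:L1} and \eqref{eq:L2}, this proves Theorem \ref{thm:lower}.

For Theorem \ref{thm:trade}, take $k=C_2n\z\log(1/\zeta)$ with $C_2$ large, $\eta=c_1k^{-\alpha}$, and $\rho$ a small constant. Then $\gamma\zeta\log(1/\zeta)\le c_1$ for small $\zeta_0$, and $\gamma\le2/\zeta\le2K$. The lower limit on $\zeta$ gives $\eta\le\sqrt\zeta$. Since $K\ge n/\zeta$, we have $Kk\ge n^2$ and $\gamma^2n\eta^2/K\le4$. Thus \eqref{eq:cond} holds, and Lemma \ref{lem:spike} gives $U_n(\zeta)\ge c\{n\zeta\log(1/\zeta)\}^{-\alpha}$. \qed

\begin{thebibliography}{99}
\bibitem[Abbe and Boix-Adser\`a(2020)]{abbe} Abbe, E. and E. Boix-Adser\`a (2020). An information-percolation bound for spin synchronization on general graphs. \emph{Annals of Applied Probability} 30, 1066--1090.

\bibitem[Audibert and Tsybakov(2007)]{audibert} Audibert, J.-Y. and A. B. Tsybakov (2007). Fast learning rates for plug-in classifiers. \emph{Annals of Statistics} 35, 608--633.

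\bibitem[Corbett-Davies et al.(2017)]{corbett} Corbett-Davies, S., E. Pierson, A. Feller, S. Goel, and A. Huq (2017). Algorithmic decision making and the cost of fairness. In \emph{Proceedings of KDD}.

\bibitem[Cui et al.(2026)]{cui} Cui, W., W. Su, D. Zeng, and X. Zhao (2026). Learning optimal individualized decision rules with conditional demographic parity. arXiv preprint.

\bibitem[Derumigny and Schmidt-Hieber(2023)]{derumigny} Derumigny, A. and J. Schmidt-Hieber (2023). On lower bounds for the bias-variance trade-off. \emph{Annals of Statistics} 51, 1510--1533.

\bibitem[Evans and Schulman(1999)]{evans} Evans, W. S. and L. J. Schulman (1999). Signal propagation and noisy circuits. \emph{IEEE Transactions on Information Theory} 45, 2367--2373.

\bibitem[Florescu and Perkins(2016)]{florescu} Florescu, L. and W. Perkins (2016). Spectral thresholds in the bipartite stochastic block model. In \emph{Conference on Learning Theory}.

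\bibitem[Hou and Zhang(2024)]{hou} Hou, X. and L. Zhang (2024). Finite-sample and distribution-free fair classification: Optimal trade-off between excess risk and fairness, and the cost of group-blindness. arXiv:2410.16477.

\bibitem[Keane and O'Brien(1994)]{keane} Keane, M. S. and G. L. O'Brien (1994). A Bernoulli factory. \emph{ACM Transactions on Modeling and Computer Simulation} 4, 213--219.

\bibitem[Kong et al.(2020)]{kong} Kong, W., R. Somani, Z. Song, S. Kakade, and S. Oh (2020). Meta-learning for mixed linear regression. In \emph{International Conference on Machine Learning}.

\bibitem[Monteiro Paes et al.(2023)]{paes} Monteiro Paes, L., A. T. Suresh, A. Beutel, F. P. Calmon, and A. Beirami (2023). Multi-group fairness evaluation via conditional value-at-risk testing. arXiv:2312.03867.

\bibitem[Newey and Robins(2018)]{newey} Newey, W. K. and J. M. Robins (2018). Cross-fitting and fast remainder rates for semiparametric estimation. arXiv:1801.09138.

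\bibitem[Polyanskiy and Wu(2020)]{polyanskiy} Polyanskiy, Y. and Y. Wu (2020). Application of the information-percolation method to reconstruction problems on graphs. \emph{Mathematical Statistics and Learning} 2, 1--24.

\bibitem[Qian and Murphy(2011)]{qian} Qian, M. and S. A. Murphy (2011). Performance guarantees for individualized treatment rules. \emph{Annals of Statistics} 39, 1180--1210.

\bibitem[Robins et al.(2009)]{robins} Robins, J., E. Tchetgen Tchetgen, L. Li, and A. van der Vaart (2009). Semiparametric minimax rates. \emph{Electronic Journal of Statistics} 3, 1305--1321.

\bibitem[Tropp(2012)]{tropp} Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. \emph{Foundations of Computational Mathematics} 12, 389--434.

\bibitem[Zeng et al.(2024)]{zeng} Zeng, X., G. Cheng, and E. Dobriban (2024). Minimax optimal fair classification with bounded demographic disparity. arXiv:2403.18216.

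\bibitem[Zhao et al.(2012)]{zhao} Zhao, Y., D. Zeng, A. J. Rush, and M. R. Kosorok (2012). Estimating individualized treatment rules using outcome weighted learning. \emph{Journal of the American Statistical Association} 107, 1106--1118.
\end{thebibliography}

\noindent{\it Correction.} In the last paragraph of Supplementary B.5, the choice of $k$ should read $k=C_2\,n\zeta\log(1/\zeta)$.

\end{document}
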